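# The Price of Unknown Cross-Sectional Dependence in Confidence Bands for High-Dimensional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study simultaneous order-statistic confidence bands for the quantiles of $L\ge n$ series with continuous margins, observed at $n$ times. A band computed from the data is compared with the narrowest band of the same form that an oracle knowing the joint law would use. We consider strictly stationary, jointly $\varphi$-mixing sequences with summable coefficients and a lower bound on certain long-run variances. We prove that a band with guaranteed coverage can match the oracle to first order, uniformly over this class, if and only if $\log L=o(\sqrt n)$. For i.i.d. observation vectors we find the exact order of the minimax relative excess width, measured in ranks. With $\tau=\log L/\sqrt n$, it is $\sqrt\tau$ for $\tau\le1$ and $\min\{\tau/\log(e\tau),\sqrt n\}$ for $\tau>1$.

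**Keywords:** sample quantiles; $\varphi$-mixing sequence; simultaneous confidence band; multiplier bootstrap; minimax lower bound

## 1. Introduction

Let $\mathbf X_k=(X_{1k},\dots,X_{Lk})$, $1\le k\le n$, be observations on $L$ series, where $L$ may far exceed $n$. A typical example is a panel of asset returns. Their tails may be too heavy for means to be useful, and their quantiles are the values-at-risk of the assets. Peng and Han [1] studied the sample quantiles of such a panel under summable $\varphi$-mixing coefficients and gave the rate $\sqrt{\log L/n}$. Their argument treats one series at a time, and they close by asking whether dependence between the series can give a better rate.

If all the series move together, the factor $\sqrt{\log L}$ clearly disappears. In practice the dependence is unknown, so the question is whether the data can certify the better rate. To make this precise, consider the band formed by the order statistics lying $\rho$ ranks on either side of each sample quantile. A union bound leads to $\rho$ of order $\sqrt{n\log L}$. An oracle who knows the joint law uses the smallest radius $\rho^*$ with the required coverage, which can be of order $\sqrt n$. We ask how close to $\rho^*$ a data-driven radius can be while keeping its coverage.

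Resampling is the standard way to calibrate a maximum [2]. Meinshausen et al. [3] proved an oracle property of permutation calibration under block dependence and sparsity, and Arlot et al. [4] gave finite-sample regions for means. Fan et al. [5] found the range $\log L=o(\sqrt n)$ for bootstrap calibration of independent or weakly dependent $t$-tests.

For arbitrary dependence between coordinates, the usual route is Gaussian approximation over rectangles. For independent bounded vectors this was established for $\log L=o(n^{1/5})$ in [6], and Deng [7] widened the range by inflating the critical value. Following Gao and Zhang [8], the sharp worst-case rate $(\log L)^{3/2}/\sqrt n$ was obtained in [9]. Refinements in terms of the Gaussian width appear in [9,10], and a martingale version in [11]. The closest work is [12], on the widths of simultaneous intervals for means, where exact and Gaussian critical values are compared up to a shift of order $\log L/\sqrt n$. Gaussian approximations for time series can be found in [13,14].

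Quantiles bring an obstacle that means do not. The relevant correlations are those of the indicators of falling below the true quantiles, and these indicators are not observed. We show that this limits every method of calibration.

Our results assume $L\ge n$ and continuous margins. For strictly stationary, jointly $\varphi$-mixing sequences with summable coefficients and nondegenerate long-run variances, the oracle can be matched exactly when $\log L=o(\sqrt n)$. This range extends beyond $\log L=o(n^{1/3})$, the general limit of Gaussian approximation over rectangles. For i.i.d. vectors we determine the order of the unavoidable loss for all $L\ge n$ and large $n$.

Section 2 states the results. Section 3 contains five lemmas. Section 4 proves the theorems and derives a corollary on the size of the intervals, and Section 5 discusses what remains open.

## 2. Main Results

Fix $q\in(0,1)$ and $\alpha\in(0,1/2)$. Throughout, $L\ge n\ge2$,
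$$N=\log L,\qquad \tau=N/\sqrt n,$$
and $\|\cdot\|$ is the maximum norm. The $p$-quantile of a random variable $U$ is $Q_U(p)=\inf\{t:P(U\le t)\ge p\}$.

Let $\{\mathbf X_k,k\ge1\}$ be strictly stationary, with law $P$ and continuous marginal distribution functions $F_j$. Let $x_j$ be the $q$-quantile of $F_j$. Write $\hat F_j$ and $\hat x_j$ for the empirical distribution function and the sample $q$-quantile of the $j$-th series. Put
$$Y_{jk}=I(X_{jk}\le x_j)-q,\qquad Y_k=(Y_{1k},\dots,Y_{Lk}),\qquad T=\Big\|\sum_{k=1}^nY_k\Big\|.$$

The band of radius $\rho$ is the product of the intervals
$$B_j(\rho)=\{\theta:|n\hat F_j(\theta)-nq|\le\rho\},\qquad 1\le j\le L.$$
It contains $(x_1,\dots,x_L)$ exactly when $T\le\rho$. The oracle radius is therefore
$$\rho^*=\rho^*(P)=Q_T(1-\alpha).$$

A radius $\hat\rho$ computed from the data, possibly with randomization, is *valid* on a class $\mathcal P$ if $P(T\le\hat\rho)\ge1-\alpha$ for every $P\in\mathcal P$. The price of not knowing $P$ is
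$$\Delta(\mathcal P)=\inf_{\hat\rho\ \text{valid on }\mathcal P}\ \sup_{P\in\mathcal P}\frac{E(\hat\rho-\rho^*)_+}{\rho^*},$$
with $0/0=0$.

Fix a nonincreasing sequence $\varphi(m)\ge0$ with $\Phi=\sum_{m\ge1}\varphi(m)<\infty$, and a number $\kappa\in(0,1]$. Let $\mathcal F_k=\sigma(\mathbf X_1,\dots,\mathbf X_k)$.

**Assumption 1.** For all $k,m\ge1$, all $A\in\mathcal F_k$ with $P(A)>0$, and all $B\in\sigma(\mathbf X_i,i\ge k+m)$, we have $|P(B|A)-P(B)|\le\varphi(m)$.

**Assumption 2.** For all $i,j\le L$ and both signs, the sequence $U_k=Y_{ik}\pm Y_{jk}$ satisfies
$$\lim_{m\to\infty}m^{-1}\operatorname{Var}(U_1+\dots+U_m)\ge\kappa\operatorname{Var}(U_1).$$

Assumption 2 only excludes near-complete cancellation over time. The covariance across the series may be singular, and series may coincide.

Let $\mathcal M$ be the class of laws satisfying both assumptions. It contains the class $\mathcal I$ of all laws with continuous margins under which the vectors $\mathbf X_k$ are i.i.d.

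Our radii come from a block multiplier bootstrap. Put $\hat Y_{jk}=1-q$ if $X_{jk}$ is among the $\lceil nq\rceil$ smallest observations of series $j$, with ties broken by time. Put $\hat Y_{jk}=-q$ otherwise. For a block length $b$, let $\hat V_l=\sum_{k=(l-1)b+1}^{lb}\hat Y_k$ for $l\le\lfloor n/b\rfloor$. With independent uniform random signs $\xi_l$, let $\hat c_b$ be the $(1-\alpha)$-quantile, given the data, of
$$\hat T=\Big\|\sum_l\xi_l\hat V_l\Big\|.$$

**Theorem 1.**

*(i) For every $\varepsilon>0$ there are an integer $b$ and constants $a,A,A'$, depending only on $\varepsilon,q,\alpha,\varphi,\kappa$, with the following property. For all $L\ge n\ge2$, the radius*
$$\hat\rho=\min\{n,\ (1+a)\hat c_b+A\log L\}$$
*is valid on $\mathcal M$, and for every $P\in\mathcal M$,*
$$E(\hat\rho-\rho^*)_+\le\varepsilon\rho^*+A'\log L.$$

*(ii) Let $L=L_n\ge n$. Then $\Delta(\mathcal M)\to0$ as $n\to\infty$ if and only if $\log L=o(\sqrt n)$.*

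**Theorem 2.** *There are positive constants $c,C,n_0$, depending only on $q$ and $\alpha$, such that for all $L\ge n\ge n_0$,*
$$c\,\omega\le\Delta(\mathcal I)\le C\,\omega,\qquad 
\omega=\begin{cases}\sqrt\tau,&\tau\le1,\\[2pt] \min\{\tau/\log(e\tau),\ \sqrt n\},&\tau>1.\end{cases}$$

## 3. Preliminary Lemmas

The letters $c,C$ and the constants in $O(\cdot)$ depend only on $q,\alpha,\varphi,\kappa$, and only on $q,\alpha$ for the class $\mathcal I$. A subscript indicates further dependence.

We use Assumption 1 in the following standard form. If $U$ is a function of $(\mathbf X_i,i\ge k+m)$ with values in an interval of length $h$, then
$$|E(U|\mathcal F_k)-EU|\le h\varphi(m).\tag{1}$$

Let $G$ be a centered Gaussian vector with the long-run covariance of $\{Y_k\}$. Put
$$M=\sqrt n\,\|G\|,\qquad \mu=EM,\qquad Q=Q_M(1-\alpha).$$
The coordinate variances of $G$ lie between two positive constants, so $c\sqrt n\le\mu\le C\sqrt{nN}$. We compare the laws of nonnegative variables by
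$$\zeta(U,U')=\sup_{t\ge0}|E(U-t)_+-E(U'-t)_+|.$$

For $y\in\mathbb R^L$ write $\bar y=(0,y,-y)\in\mathbb R^d$, where $d=2L+1$. If $\max$ denotes the largest coordinate, then
$$(\|y\|-t)_+=\max(x+\bar y)\quad\text{for }x=(0,-t,\dots,-t).\tag{2}$$

For $a\in\mathbb R^d$ write $a^{ij}=a_i-a_j$, and put $\sigma_{ij}^2=\operatorname{Var}(\bar G^{ij})\le C$. The variables $\bar Y_k^{ij}$ take values in a finite set depending only on $q$. Their first absolute moments are therefore bounded by a multiple of their variances. This observation is also what makes summability sufficient in [1, Lemma 1]. Together with Assumption 2 and (1), it gives
$$E|\bar Y_1^{ij}|\le C\sigma_{ij}^2,\qquad |\operatorname{Cov}(\bar Y_1^{ij},\bar Y_{1+s}^{ij})|\le C\varphi(s)\sigma_{ij}^2.\tag{3}$$

As in [6,15], we smooth the maximum by $f(x)=\beta^{-1}\log\sum_je^{\beta x_j}$ and write $\pi=\nabla f$. Then $\pi$ is a probability vector, and
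$$0\le f-\max\le\beta^{-1}\log d,\qquad \partial_a\pi_j=\beta\pi_j(a_j-\pi\cdot a).\tag{4}$$

**Lemma 1.** *Let $\{Z_k\}$ be stationary with values in $[0,1]$, mean $p$, and mixing coefficients at most $\varphi(\cdot)$. For $\varepsilon\in(0,1)$, $m\ge1$ and $s\ge0$,*
$$P\Big(\Big|\sum_{k\le m}Z_k-mp\Big|>\varepsilon mp+C_\varepsilon(1+s)\Big)\le2e^{-s}.$$

**Proof.** We may assume $p>0$. Put $K=(\Phi+1)/\varepsilon$ and $a=K+\Phi+2$. Cut $\{1,\dots,m\}$ into at most $mp/K+1$ consecutive stretches of length at most $\lceil K/p\rceil$.

Let $W$ be the sum over one stretch, and let $\mathcal G$ be the past before it. By (1), $|E(W|\mathcal G)-EW|\le\Phi$. Given the past up to any time in the stretch, the sum from that time to the end of the stretch has mean at most $a$. Now
$$W^r\le r!\sum_{k_1\le\dots\le k_r}Z_{k_1}\cdots Z_{k_r},$$
so successive conditioning, as in Khasminskii's lemma, gives $E(W^r|\mathcal G)\le r!a^r$. For $|\lambda|=1/(2a^2)$ it follows that
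$$E(e^{\lambda W}|\mathcal G)\le1+\lambda E(W|\mathcal G)+2\lambda^2a^2\le\exp\{\lambda EW+|\lambda|(\Phi+1)\}.$$
Iterating over the stretches,
$$E\exp\Big\{\lambda\Big(\sum_{k\le m}Z_k-mp\Big)\Big\}\le\exp\{|\lambda|(\varepsilon mp+\Phi+1)\}.$$
Markov's inequality finishes the proof. $\square$

The next lemma is the main step for mixing sequences. It uses the telescoping form of Lindeberg's method (see [16]). Apart from a bounded boundary term, every error is a small multiple of the second-order term, so a small change of the Gaussian variance absorbs it.

**Lemma 2.** *For $P\in\mathcal M$ and $\varepsilon\in(0,1)$, we have $\zeta(T,M)\le\varepsilon\mu+C_\varepsilon N$.*

**Proof.** We work in $\mathbb R^d$ and omit the bars. Fix $x\in\mathbb R^d$, $\theta\in\{1-\varepsilon,1+\varepsilon\}$ and $\beta\in(0,1]$. Put
$$u(y,t)=Ef(y+\sqrt t\,G),\qquad p=\nabla u,\qquad w_{ij}(y,t)=E(\pi_i\pi_j)(y+\sqrt t\,G).$$
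By (4) and the heat equation,
$$\nabla^2u[a,v]=\frac\beta2\sum_{i,j}w_{ij}a^{ij}v^{ij},\qquad \partial_tu=\frac\beta4\sum_{i,j}w_{ij}\sigma_{ij}^2.$$

Write $\tilde a_j=\sum_l\pi_la^{jl}$ and $\nu=\sum_j\pi_j\tilde a_j^2=\frac12\sum_{i,j}\pi_i\pi_j(a^{ij})^2$. Then
$$\partial_a(\pi_i\pi_j)=\beta\pi_i\pi_j(\tilde a_i+\tilde a_j),\qquad \partial_a^2\pi_j=\beta^2\pi_j(\tilde a_j^2-\nu),$$
$$\partial_a^2(\pi_i\pi_j)=\beta^2\pi_i\pi_j\{(\tilde a_i+\tilde a_j)^2-2\nu\}.$$
A time derivative is half the second derivative averaged over an independent direction $a$ distributed as $G$. With $\|\cdot\|_1$ the sum of absolute entries, we obtain
$$|\partial_a\log w_{ij}|\le4\beta\|a\|,\qquad|\partial_t\log w_{ij}|\le C\beta^2,$$
$$\|\partial_aw\|_1\le2\beta\sum_{i,j}w_{ij}|a^{ij}|,\qquad\|\partial_tw\|_1+\|\partial_tp\|_1\le C\beta^2\sum_{i,j}w_{ij}\sigma_{ij}^2.$$

Let $u^k,p^k,w^k$ be the values of $u,p,w$ at $(x+Y_1+\dots+Y_k,\ \theta(n-k))$. They are $\mathcal F_k$-measurable. Define
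$$R_k=\sum_{i,j}w^{k-1}_{ij}(|Y_k^{ij}|+\sigma_{ij}^2)\le C,\qquad R=\sum_{k\le n}ER_k,\qquad B=\sum_{k\le n}E\sum_{i,j}w_{ij}^{k-1}\sigma_{ij}^2.$$
During one step, taken first in space and then in time, each $w_{ij}$ changes by a factor $1+O(\beta)$. Hence, for every $v\in\mathbb R^d$,
$$\|w^k-w^{k-1}\|_1\le C\beta R_k,\tag{5}$$
$$(p^k-p^{k-1})\cdot v=\frac\beta2\sum_{i,j}w_{ij}^{k-1}Y_k^{ij}v^{ij}+O(\beta^2R_k\|v\|),\tag{6}$$
$$u^k-u^{k-1}=p^{k-1}\cdot Y_k+\frac\beta4\sum_{i,j}w_{ij}^{k-1}\{(Y_k^{ij})^2-\theta\sigma_{ij}^2\}+O(\beta^2R_k).\tag{7}$$

Since $p^0$ is deterministic,
$$\sum_{k\le n}E\,p^{k-1}\cdot Y_k=\sum_{k\le n}E(p^k-p^{k-1})\cdot h_k,\qquad h_k=\sum_{s=1}^{n-k}E(Y_{k+s}|\mathcal F_k).$$
By (1), $\|h_k\|\le2\Phi$. Fix $r\ge1$ and put $\Phi_r=\sum_{s>r}\varphi(s)$. Replacing the upper limit in $h_k$ by $r$ changes it by at most $2\Phi_r$ when $k\le n-r$, and by at most $2\Phi$ otherwise. Thus (6) and (7) give
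$$Eu^n-u^0=\frac\beta4\sum_{k\le n}E\sum_{i,j}w_{ij}^{k-1}(Z_{ijk}-\theta\sigma_{ij}^2)+O\big((\beta^2+\beta\Phi_r)R+\beta r\big),\tag{8}$$
where
$$Z_{ijk}=(Y_k^{ij})^2+2\sum_{s=1}^rY_k^{ij}Y_{k+s}^{ij}.$$
We have $|Z_{ijk}|\le12r$, and $|EZ_{ijk}-\sigma_{ij}^2|\le C\Phi_r\sigma_{ij}^2$ by (3).

Now let $U_{ijk}$ be any functions of $(\mathbf X_l,l\ge k)$ bounded by $K$. Write $w^{k-1}=w^0+\sum_{1\le l<k}(w^l-w^{l-1})$ and condition the $l$-th term on $\mathcal F_l$. By (1) and (5),
$$\Big|\sum_{k\le n}E\sum_{i,j}w_{ij}^{k-1}(U_{ijk}-EU_{ijk})\Big|\le2K\Phi\sum_{l\le n}E\|w^l-w^{l-1}\|_1\le CK\beta R.\tag{9}$$

Taking $U_{ijk}=|Y_k^{ij}|$ and using (3) gives $R\le CB+C\beta R$. So $R\le CB$ when $\beta$ is small. Taking $U_{ijk}=Z_{ijk}$ in (9) then turns (8) into
$$Eu^n-u^0=\frac\beta4B\{1-\theta+O(\Phi_r+\beta r)\}+O(\beta r).$$

Choose $r$, and then $\beta$, so that the error inside the braces is at most $\varepsilon$. Then $Eu^n\le u^0+C_\varepsilon$ for $\theta=1+\varepsilon$, and $Eu^n\ge u^0-C_\varepsilon$ for $\theta=1-\varepsilon$. By (2) and (4), for all $t\ge0$,
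$$E(\sqrt{1-\varepsilon}\,M-t)_+-C_\varepsilon N\le E(T-t)_+\le E(\sqrt{1+\varepsilon}\,M-t)_++C_\varepsilon N.$$
This implies the lemma. $\square$

For independent summands the term $\varepsilon\mu$ can be removed. Closely related comparisons are proved in [9–12], and we claim no novelty for the order of the bound. Convexity of the cells on which a given coordinate is maximal is exploited in [8], and two comparison functions with a signed quadratic term are used in [11]. We include a proof of the form we need.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent centered vectors in $[-1,1]^d$ with sum $S$. Let $\Gamma$ be centered Gaussian with the covariance of $S$. There is an absolute constant $C$ such that, for all $x\in\mathbb R^d$,*
$$|E\max(x+S)-E\max(x+\Gamma)|\le C\log d.$$

**Proof.** Take $\beta=1/288$. Put $u(y,t)=Ef(y+\sqrt t\,\Gamma)$, $p=\nabla u$, $A=\nabla^2u$ and $\ell_j=\log p_j$. For directions $a,v$ put $s_j(a)=\partial_a\ell_j$ and $H_j(a,v)=-\partial_a\partial_v\ell_j$.

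Each $\pi_j$ is log-concave, and marginals of log-concave functions are log-concave [17]. So each $H_j$ is positive semidefinite. Differentiating $\sum_jp_j=1$ twice gives
$$\sum_jp_jH_j(a,a)=\sum_jp_js_j(a)^2.\tag{10}$$
Moreover $A[a,v]=\sum_jp_js_j(a)v_j$, and (4) gives
$$\|s(a)\|\le2\beta\|a\|,\qquad\sum_jp_j|s_j(a)|\le2\beta\sum_jp_j|a_j|,\qquad0\le A[a,a]\le\beta\sum_jp_ja_j^2.\tag{11}$$

*A change of variables.* For $|\lambda|\le72$, the map $y\mapsto x-\lambda\ell(y,t)$ is a contraction with constant $1/2$. Let $y=y(x,t,\lambda)$ be its fixed point, which is smooth by the implicit function theorem. Define $W(x,t)=u(y,t)$. From now on $p,A,s,H$ are evaluated at $(y,t)$.

Every first derivative of $\ell$ is orthogonal to $p$, because $\sum_jp_j=1$. Therefore
$$\nabla W=p,\qquad \partial_tW=(\partial_tu)(y,t),\qquad\partial_\lambda W=-p\cdot\ell\in[0,\log d].$$
In particular,
$$|W(x,t)-u(x,t)|\le72\log d.\tag{12}$$

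Write $a'=\partial_ay$, so that $a=a'+\lambda s(a')$ and $\|a'\|\le2\|a\|$. Put $J(a)=\sum_jp_js_j(a')^2$. Since $\nabla^2W[a,a]=A[a',a]$, we have
$$(A-\nabla^2W)[a,a]=\lambda J(a)+\lambda^2A[s(a'),s(a')].$$
For $\lambda=\pm72$, (11) now gives
$$\pm(A-\nabla^2W)[a,a]\ge54J(a).\tag{13}$$

Let $m$ be the second derivative of $x\mapsto\ell(y,t)$ in the directions $a,v$. It satisfies $m=-H(a',v')-\lambda s(m)$. By (10), (11) and the Cauchy–Schwarz inequality, $\sum_jp_j|m_j|\le2\sqrt{J(a)J(v)}$. Using also $\|s(a')\|\le4\beta\|a\|$, we get
$$\|\partial_a\partial_v\nabla W\|_1\le3\sqrt{J(a)J(v)},\qquad|\partial_vJ(a)|\le20\beta\|a\|\sqrt{J(a)J(v)}.\tag{14}$$

*Interpolation.* Let $Z_k'$ be independent copies of the $Z_k$, and put $\psi(r)=EW(x+rS,1-r^2)$ for $0\le r\le1$. With all derivatives taken at $(x+rS,1-r^2)$,
$$\psi'(r)=\sum_kE\{\nabla W\cdot Z_k-rA[Z_k',Z_k']\}.$$

Fix $k$ and $r$. Let $j_k$ be the expectation of $J(Z_k')$ at the point $x+r(S-Z_k)$. This point is independent of $(Z_k,Z_k')$, so $J(Z_k)$ has the same expectation there. On the segment from this point to $x+rS$, (14) and Gronwall's inequality show that $J(Z_k)+J(Z_k')$ is at most twice its initial value. Hence, at $x+rS$,
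$$EJ(Z_k')\ge(1-40\beta)j_k\ge j_k/3.$$
Taylor expansion about $x+r(S-Z_k)$, with independence and (14), gives
$$\big|E\{\nabla W\cdot Z_k-r\nabla^2W[Z_k',Z_k']\}\big|\le6r^2j_k+12r^2j_k\le18rj_k.$$
By (13), $\psi'\le0$ for $\lambda=72$ and $\psi'\ge0$ for $\lambda=-72$. Comparing $\psi(0)$ with $\psi(1)$ and using (12) and (4) proves the lemma. $\square$

Let $V_l$ and $T^\circ$ be defined like $\hat V_l$ and $\hat T$, with $Y_k$ in place of $\hat Y_k$. Below, the law of $T^\circ$ always means its conditional law given the data.

**Lemma 4.**

*(i) For each $\varepsilon\in(0,1)$ there is $b=b(\varepsilon,q,\varphi,\kappa)$ such that, for $P\in\mathcal M$, we have $\zeta(T^\circ,M)\le\varepsilon\mu+C_\varepsilon N$ with probability at least $1-1/n$.*

*(ii) For $P\in\mathcal I$ and $b=1$, we have $\zeta(T^\circ,M)\le CN$ with probability at least $1-1/n$.*

**Proof.** (i) By (3) and the summability of $\varphi$, for $b$ large enough,
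$$|E(\bar V_1^{ij})^2-b\sigma_{ij}^2|\le C\sigma_{ij}^2\sum_{s\ge1}\min(s,b)\varphi(s)\le\varepsilon b\sigma_{ij}^2/3.$$
The sequence of blocks also has mixing coefficients at most $\varphi(\cdot)$. Apply Lemma 1 to $(\bar V_l^{ij})^2/(4b^2)$, with $\varepsilon/3$ and $s=\log(2d^2n)$. With probability at least $1-1/n$,
$$\Big|\sum_l(\bar V_l^{ij})^2-n\sigma_{ij}^2\Big|\le\varepsilon n\sigma_{ij}^2+C_\varepsilon N\quad\text{for all }i,j.\tag{15}$$

Condition on data satisfying (15). By Lemma 3, replacing the signs by standard Gaussian multipliers changes $E_\xi\max(x+\sum_l\xi_l\bar V_l)$ by at most $CbN$.

The Sudakov–Fernique inequality [15] says that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum. The term $C_\varepsilon N$ in (15) is absorbed by adding independent Gaussian variables of variance $C_\varepsilon N$ to the coordinates of either vector. This changes an expected maximum by at most a constant multiple of $N$, depending on $\varepsilon$. Thus, up to $C_\varepsilon N$, the conditional expected maximum lies between the two values $E\max(x+\sqrt{(1\pm\varepsilon)n}\,\bar G)$. Now use (2).

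(ii) Fix $x$ as in (2). Let $\Psi=E_\xi\max(x+\sum_k\xi_k\bar Y_k)$, and let $\Psi_k$ be the same quantity with the $k$-th term omitted. If $\iota$ is the first maximizing index, then
$$0\le\Psi-\Psi_k\le E_\xi|E_\xi(\xi_k|\iota)|\le1.$$
For $v=E_\xi(\xi|\iota=j)$ with Euclidean norm $|v|$, Jensen's inequality gives $e^{|v|^2}\le e^{|v|^2/2}/P_\xi(\iota=j)$. Hence $\sum_k(\Psi-\Psi_k)^2$ is at most twice the entropy of $\iota$, which is at most $2\log d$.

The modified logarithmic Sobolev inequality [18, Theorem 6.6] states that
$$\operatorname{Ent}(e^{\lambda\Psi})\le\sum_kE\big[e^{\lambda\Psi}\chi(-\lambda(\Psi-\Psi_k))\big],\qquad\chi(z)=e^z-z-1.$$
Since $\chi(z)\le z^2$ for $|z|\le1$, Herbst's argument gives $Ee^{\pm(\Psi-E\Psi)}\le d^2$. So $|\Psi-E\Psi|\le5\log d$ except with probability $2d^{-3}$.

Take a union bound over $t=0,1,\dots,n$. This suffices because $\Psi$ is 1-Lipschitz in $t$ and vanishes for $t\ge n$. Finally, Lemma 3 applied to the vectors $\xi_k\bar Y_k$ gives $|E\Psi-E(M-t)_+|\le CN$. $\square$

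**Lemma 5.** *We have $c\mu\le Q\le C\mu$. If $U\ge0$, $\zeta(U,M)\le\delta$ with $\delta>0$, and $|\gamma|\le\alpha/2$, then*
$$|Q_U(1-\alpha+\gamma)-Q|\le C(\sqrt{\delta\mu}+\delta+|\gamma|\mu).$$

**Proof.** Markov's inequality gives $Q_M(p)\le\mu/(1-p)$. Let $\sigma$ be the largest standard deviation of a coordinate of $\sqrt n\,G$. Then $Q_M(1/2)\ge c\sigma$, and Gaussian concentration gives $\mu\le Q_M(1/2)+C\sigma$. This proves the first claim.

The distribution function of $M$ is log-concave [17], so $s\mapsto Q_M(e^s)$ is convex. Together with the Markov bound, this shows that $Q_M$ is $C\mu$-Lipschitz on $[1-7\alpha/4,1-\alpha/4]$.

For $t\ge0$ and $h>0$,
$$P(U>t+h)\le h^{-1}E\{(U-t)_+-(U-t-h)_+\}\le P(M>t)+2\delta/h,$$
and the same holds with $U$ and $M$ interchanged. If $\delta\le\alpha^2\mu/64$, take $h=\sqrt{\delta\mu}$. For $p=1-\alpha+\gamma$ we get
$$Q_M(p-2\delta/h)-h\le Q_U(p)\le Q_M(p+2\delta/h)+h,$$
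and the Lipschitz bound applies. Otherwise $EU\le\mu+\delta\le C\delta$, and both quantiles are at most $C\delta$. $\square$

## 4. Proofs of Main Results

**Proof of Theorem 1(i).** For $n<2/\alpha$, a large $A$ makes $\hat\rho=n$, and the claim is immediate. Let $n\ge2/\alpha$.

For each $j$, the sets $\{k:Y_{jk}>0\}$ and $\{k:\hat Y_{jk}>0\}$ are initial segments of the same ordering. They differ in at most $T+1$ points. Hence the $j$-th coordinates of the vectors $\hat V_l-V_l$ have squares summing to at most $b(T+1)$. Hoeffding's inequality gives
$$P_\xi\Big(|\hat T-T^\circ|>\sqrt{2b(T+1)\log(2nL)}\Big)\le1/n.\tag{16}$$
Up to the error in (16), $\hat c_b$ therefore lies between the quantiles of $T^\circ$ at the levels $1-\alpha\pm1/n$.

Fix $\eta\in(0,1/8]$. Apply Lemmas 2 and 4(i) with a sufficiently small parameter, and then Lemma 5. Bound each square root of a product by the arithmetic–geometric mean inequality, and use $\mu/n\le CN$. For a suitable $b$ and $D=C_\eta N\ge1$, we obtain
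$$|Q_T(p)-Q|\le\eta Q+D\quad\text{for }p\in\{1-\alpha,\ 1-\alpha+1/n\},\qquad ET\le C(Q+D),\tag{17}$$
and, on an event $\Omega$ of probability at least $1-1/n$,
$$|\hat c_b-Q|\le\eta(Q+T)+D.\tag{18}$$

Put $\hat\rho=\min\{n,(1+8\eta)\hat c_b+5D\}$. By (17), the event $\Omega\cap\{T\le(1+\eta)Q+D\}$ has probability at least $1-\alpha$. On this event, (18) gives $\hat c_b\ge(1-3\eta)Q-2D$, so
$$(1+8\eta)\hat c_b+5D\ge(1+\eta)Q+D\ge T.$$
Since $T\le n$, the radius is valid.

On $\Omega$, (17) and (18) give $\hat\rho-\rho^*\le C\eta(Q+T)+CD$. The complement of $\Omega$ contributes at most $1$ to the expected excess. Also $Q\le2(\rho^*+D)$ by (17). Therefore
$$E(\hat\rho-\rho^*)_+\le C(\eta\rho^*+D),\tag{19}$$
with $C$ independent of $\eta$. Taking $\eta$ small proves (i). $\square$

**Proof of Theorem 2.** Throughout, $n$ is large. The central limit theorem for one coordinate gives $\rho^*\ge c\sqrt n$ on $\mathcal I$.

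*Upper bound for $\tau\le1$.* Lemma 3 gives $\zeta(T,M)\le CN$. Repeat the preceding proof with $b=1$, using this bound and Lemma 4(ii). The errors are now of order $\sqrt{N\mu}+N+\sqrt{N(T+1)}$. So (17)–(19) hold with $D=CN/\eta$ for every $\eta\le1/8$. The choice $\eta=\min\{\sqrt\tau,1/8\}$ gives $\Delta(\mathcal I)\le C\sqrt\tau$.

*Upper bound for $\tau>1$.* The radius $n$ gives $\Delta(\mathcal I)\le C\sqrt n$. For the other bound, split the times into halves $I_1,I_2$ whose sizes differ by at most one. Put
$$S_j^h(\theta)=\sum_{k\in I_h}\{I(X_{jk}\le\theta)-q\},\qquad T_h=\max_j|S_j^h(x_j)|,\qquad\hat D=\max_{h,j}|S_j^h(\hat x_j)|.$$

The statistic $\hat D$ is observable. Almost surely there are no ties within a series, so $\hat D\le T_1+T_2+T+1$. Jensen's inequality gives $ET_h\le ET$, and the bounded differences inequality gives $ET\le\rho^*+C\sqrt n$. Thus $E\hat D\le C\rho^*$.

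Let $\iota$ be the first index attaining $T_1$. It is independent of the second half. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to series $\iota$ on that half. With probability at least $1-\alpha/4$,
$$\sup_\theta\big|S_\iota^2(\theta)-|I_2|(F_\iota(\theta)-q)\big|\le C\sqrt n.$$
Taking $\theta=\hat x_\iota$ gives
$$n|F_\iota(\hat x_\iota)-q|\le3(\hat D+C\sqrt n).\tag{20}$$

The count $K_{jr}=\#\{k\le n:|F_j(X_{jk})-q|\le r/n\}$ is binomial with mean at most $2r$. So $Ee^{\lambda K_{jr}}\le\exp(2re^\lambda)$ for $\lambda>0$. Take $\lambda=\frac12\log(e\tau)$. With probability at least $1-\alpha/2$,
$$K_{jr}\le C\,\frac{r\sqrt\tau+N}{\log(e\tau)}\quad\text{for all }j\le L\text{ and }r=1,\dots,n.\tag{21}$$

Now $T_1$ is at most $\hat D$ plus the number of observations of series $\iota$ between $x_\iota$ and $\hat x_\iota$. This number is bounded by (20) and (21). The same argument applies to $T_2$. Since $T\le T_1+T_2$, the radius
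$$\hat\rho=C\,\frac{(\hat D+\sqrt n)\sqrt\tau+N}{\log(e\tau)}$$
is valid. Its expectation is at most $C\rho^*\tau/\log(e\tau)$.

*A family for the lower bounds.* We use the familiar principle that coverage under a nearby alternative forces width under a given law [19]. Let $w=n^{-1/2}$ and $0\le s\le2$. Under $P_s$, let $Z_k$ be i.i.d. with values $-1,0,1$ and respective probabilities
$$q-sw,\qquad w,\qquad1-q-(1-s)w.$$
Put $X_{jk}=Z_k+U_{jk}$, where the $U_{jk}$ are uniform on $(0,1)$ and independent of each other and of the $Z_k$. Then $P_s\in\mathcal I$. Let $m_-,m_0,m_+$ count the three values among $Z_1,\dots,Z_n$. These counts are observable, and the likelihood ratios depend on the sample only through them.

Under $P_0$ every $x_j$ equals $0$, and under $P_1$ every $x_j$ equals $1$. In both cases the $L$ indicator sequences coincide. The two laws therefore have the same oracle radius. By the Berry–Esseen theorem it is
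$$\rho_0=z_0\sqrt{nq(1-q)}+O(1),$$
where $z_0$ is the standard normal $(1-\alpha/2)$-quantile. Let $\hat\rho$ be any valid radius.

*Lower bound for $\tau\ge\tau_1$, where $\tau_1$ is a large constant.* Under $P_2$ we have $x_j=1+v$, where $v=w/(1-q+w)\ge w$. Thus
$$\sum_kY_{jk}=(m_-+m_0-nq)+K_j,$$
where, given the $Z_k$, the $K_j$ are independent $\mathrm{Bin}(m_+,v)$ variables. With probability at least $7/8$, the first term is at least $-C\sqrt n$ and $m_+\ge(1-q)n/2$. Work on this event, and put
$$r=\Big\lfloor\frac{1-q}4\min\Big\{\frac N{\log\tau},\,n\Big\}\Big\rfloor.$$

Form $r$ groups of $\lfloor m_+/r\rfloor$ trials each. A group contains a success with probability at least $1-e^{-1/\tau}\ge\tau^{-2}$. Hence $K_j\ge r$ with conditional probability at least $\tau^{-2r}\ge L^{-1/2}$. So $\max_jK_j\ge r$ except with conditional probability $e^{-\sqrt L}$.

For large $\tau_1$ and $n$, it follows that $P_2(T\ge r/2)\ge3/4$ and $r\ge4\rho_0$. Since $\alpha<1/2$, validity gives $P_2(\hat\rho\ge r/2)\ge1/4$.

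The likelihood ratio of the sample satisfies $E_1(dP_2/dP_1)^2\le(1+Cw^2)^n\le C$. By the Cauchy–Schwarz inequality, $P_1(\hat\rho\ge r/2)\ge c$. Therefore
$$E_1(\hat\rho-\rho_0)_+/\rho_0\ge cr/\sqrt n\ge c\,\omega.$$

*Lower bound for $\tau\le\tau_1$.* For $s\in[1/4,3/4]$ we have $x_j=s$ under $P_s$, and
$$\sum_kY_{jk}=A_s+W_j,\qquad A_s=m_-+sm_0-nq.$$
Given the $Z_k$, the $W_j$ are independent centered $\mathrm{Bin}(m_0,s)$ variables. The event $m_0\ge\sqrt n/2$ fails with probability at most $e^{-\sqrt n/8}$.

Put $h=c_1\sqrt{\tau n}$, with $c_1>0$ small enough that $h\le\min\{\sqrt n/16,\rho_0/2\}$. When $m_0\ge\sqrt n/2$, Stirling's formula shows that each of the events $W_j\ge h$ and $W_j\le-h$ has conditional probability at least
$$c\,m_0^{-1/2}\exp(-Ch^2/m_0)\ge cL^{-3/4},$$
after decreasing $c_1$ if necessary. So, except with probability $C/\sqrt n$, we have $m_0\ge\sqrt n/2$ and each of the two events occurs for some $j$. In that case $T\ge|A_s|+h$.

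The variable $A_s$ is a sum of $n$ bounded, centered i.i.d. terms of variance $q(1-q)+O(w)$. The Berry–Esseen theorem gives
$$P_s(|A_s|+h\le\rho_0)\le1-\alpha-c\sqrt\tau+C/\sqrt n.$$
Since $\sqrt\tau\ge n^{-1/4}$, validity under $P_s$ forces
$$P_s(\Omega_s)\ge c\sqrt\tau,\qquad\Omega_s=\{m_0\ge\sqrt n/2,\ \rho_0<|A_s|+h\le\hat\rho\}.\tag{22}$$

Each of the three probabilities $p(s)$ defining $P_s$ satisfies $p(s)\le(1+Cw^2)p(0)^{1-s}p(1)^s$ for $0\le s\le1$. Multiplying over the $n$ observations gives $P_s\le C(P_0+P_1)$ as measures on the sample space.

For fixed data, $A_s$ is affine in $s$ with slope $m_0$. The set of $s$ for which $\Omega_s$ occurs therefore has length at most $4(\hat\rho-\rho_0)_+/\sqrt n$. Integrating (22) over $s\in[1/4,3/4]$ yields
$$c\sqrt\tau\le\frac{E_0(\hat\rho-\rho_0)_++E_1(\hat\rho-\rho_0)_+}{\sqrt n}.$$
Thus $\Delta(\mathcal I)\ge c\sqrt\tau$. This is comparable to $\omega$ for $\tau\le\tau_1$, which completes the proof. $\square$

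**Proof of Theorem 1(ii).** Suppose $\tau\to0$. By (17) with $\eta=1/8$ and Lemma 5, $\rho^*\ge c\sqrt n$ uniformly on $\mathcal M$ for large $n$. Part (i) then gives $\limsup\Delta(\mathcal M)\le\varepsilon$ for every $\varepsilon>0$.

Conversely, $\mathcal I\subset\mathcal M$ implies $\Delta(\mathcal M)\ge\Delta(\mathcal I)$. By Theorem 2, this stays away from zero along any subsequence on which $\tau$ does. $\square$

**Remark 1.** The lower bounds apply to confidence regions of any shape, if size is measured by the radius of the smallest band containing the region. They also do not rely on irregular margins. Send $[-1,0]$, $[0,1]$ and $[1,2]$ linearly onto $[0,q]$, $[q,q+w]$ and $[q+w,1]$. Every margin in the family $P_s$ then has density $1+O(n^{-1/2})$ on $[0,1]$, and the problem is unchanged.

The following corollary translates Theorem 1 from ranks into a convergence rate. Let $z=z(P)$ be the $(1-\alpha)$-quantile of $\|G\|$, so that $c\le z\le C\sqrt{\log L}$. Write $F_j(B)$ for the probability of an interval $B$ under $F_j$.

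**Corollary 1.** *If $L\ge n$ and $\log L=o(\sqrt n)$, there are radii $\hat\rho$, valid on $\mathcal M$, such that*
$$\max_{j\le L}\Big|\frac{\sqrt n}{2z}F_j(B_j(\hat\rho))-1\Big|\to0$$
*in probability, uniformly over $\mathcal M$.*

**Proof.** Use the radius constructed for Theorem 1(i), with $\eta\to0$ so slowly that $D=o(\sqrt n)$. By (17) and (18), $T=O_P(Q)$ and $\hat\rho/Q\to1$ in probability. Here $Q=z\sqrt n=o(n)$.

Fix $\varepsilon\in(0,1/2)$ and put $y=n(F_j(\theta)-q)$. Apply Lemma 1 to the indicators of the intervals between $x_j$ and the $l/n$-quantiles of $F_j$, $0\le l\le n$, with the extreme endpoints taken as $\pm\infty$. A union bound and monotonicity give, with probability at least $1-1/n$,
$$|n\hat F_j(\theta)-n\hat F_j(x_j)-y|\le\varepsilon|y|+C_\varepsilon N\quad\text{for all }j\text{ and }\theta.$$
In the variable $y$, the endpoints of $B_j(\hat\rho)$ are therefore $-\sum_kY_{jk}\pm\hat\rho$, up to an error $C\varepsilon(\hat\rho+T)+C_\varepsilon N$. Hence $nF_j(B_j(\hat\rho))=2\hat\rho$ up to an error of the same order, uniformly in $j$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

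## 5. Discussion

Within the class $\mathcal M$, the question raised in [1] has a positive answer with a sharp limit. When $\log L=o(\sqrt n)$, the factor $\sqrt{\log L}$ is replaced by the Gaussian critical value $z$ of the actual dependence, with the oracle's constant and without knowing that dependence. Outside this range no valid radius matches the oracle uniformly. The reason is that the dependence between the series can change within a layer of probability $n^{-1/2}$, and the data cannot tell whether the quantile lies inside that layer.

Our assumptions are stronger than those of [1] in requiring stationarity, joint rather than coordinatewise mixing, and Assumption 2. We do not know whether Assumption 2 can be reduced to a lower bound for single coordinates. The exact order of the price is determined here only for i.i.d. vectors. Its dependence on the mixing rate remains open, as does the choice of inflation constants suitable for moderate sample sizes.
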